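\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Worst Case Error Bounds for Best Chebyshev Approximations of Matrices with Given Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest Chebyshev norm error $a_r(M)$ of a rank $r$ approximation of a real matrix $M$ is compared with the singular values $\sigma_k$ of $M$. Let $\omega_r(k)=\min\{1,\sqrt{\log(2+k/r)/r}\}$ for $r\ge1$. It is shown that $a_r(M)\le C\max_{k>r/2}\omega_r(k)\sigma_k$, whatever the size of $M$. The main result is a converse: for any prescribed singular values there is one symmetric matrix with $a_r(M)\ge c\max_{k\ge2r}\omega_r(k)\sigma_k$ for all $r\ge1$. This determines the worst case for every spectrum, up to absolute constant factors in the error and in the rank. In particular, the classical bound $C\omega_r(n)\|M\|_2$ for $n\times n$ matrices has the optimal order for all $r\le n/2$, including the logarithm.

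The converse rests on a new entropy bound: an $\varepsilon$-separated set of $m\times n$ matrices of rank at most $r$ in the Chebyshev unit ball has at most $(C/\varepsilon)^{r(m+n)}$ elements for $\varepsilon\le1$. For symmetric positive definite matrices it is also shown that the maximal volume error divided by $\sqrt r$ gives $a_r(M)$, up to a factor of order $\sqrt{\log(2+n/r)}$ in the error and a factor two in the rank.
\end{abstract}

\section{Introduction}

Let $M\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros, and let $M_r$ be its singular value decomposition truncated at rank $r$. In the spectral norm $\|\cdot\|_2$ the matrix $M_r$ is a best approximation of rank $r$, with error $\sigma_{r+1}$. If each individual element has to be accurate, the relevant norm is the Chebyshev norm
\[ \|M\|_C=\max_{i,j}|M_{i,j}|, \]
and in this norm $M_r$ can be far from optimal.

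\begin{definition}[Chebyshev singular values]
The \emph{Chebyshev singular values} of $M\in\R^{m\times n}$ are
\[ a_r(M)=\min\{\|M-X\|_C : X\in\R^{m\times n},\ \rank X\le r\},\qquad r=0,1,2,\ldots \]
\end{definition}

These numbers do not increase with $r$ or on passing to a submatrix. They satisfy $a_{r+q}(A+B)\le a_r(A)+a_q(B)$ and $a_r(M)\le\sigma_{r+1}$. Throughout, matrices are real, logarithms are natural and $\|x\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

The value $\sigma_{r+1}$ is the usual benchmark for pseudo skeleton approximations. Goreinov and Tyrtyshnikov~\cite{GT01} bounded the error of the maximal volume approximation by $(r+1)\sigma_{r+1}$, and Osinsky and Zamarashkin~\cite{OZ18} reached $2\sigma_{r+1}$ with $2r-1$ rows and columns. De Hoog and Hegland brought the decay of the spectrum into such bounds through the harmonic mean $H$. For a symmetric positive definite $M$ write
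\[ \widehat M^{(p)}=M_{:,J}\,M_{J,J}^{-1}\,M_{J,:}, \]
where $J$ maximises $\det M_{J,J}$ among the index sets of size $p$. The following is contained in their Theorem~3 and its proof.

\begin{theorem}[de Hoog--Hegland \cite{dHH}]\label{thm:dHH}
Let $M\in\R^{n\times n}$ be symmetric positive definite and $1\le p<n$. Then $M$ has a principal submatrix $Y$ of order $p+1$ such that
\[ \|M-\widehat M^{(p)}\|_C\le H(\sigma_1(Y),\ldots,\sigma_{p+1}(Y))\le H(\sigma_1,\ldots,\sigma_{p+1}). \]
\end{theorem}

They remark in their conclusion that little is known about the Chebyshev singular values themselves. We ask how large $a_r(M)$ can be when the singular values are given. The answer is the benchmark for any Chebyshev error bound that is expressed in singular values. It involves the weights
\[ \omega_r(k)=\min\left\{1,\sqrt{\frac{\log(2+k/r)}{r}}\right\},\qquad r,k\ge1. \]
The columns of $M$ lie in a Euclidean ball of radius $\sigma_1$, so the classical estimate for the widths of this ball in the maximum norm gives a first bound.

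\begin{theorem}[Kashin \cite{Kas77}, Garnaev--Gluskin \cite{GG84}]\label{thm:KGG}
For $M\in\R^{n\times n}$ and $r\ge1$ one has $a_r(M)\le C\,\omega_r(n)\,\sigma_1$.
\end{theorem}

A version with $\log n$ in place of $\log(2+n/r)$ is well known from the work of Udell and Townsend~\cite{UT19}: rank $O(\varepsilon^{-2}\log n)$ suffices for the error $\varepsilon\sigma_1$. Budzinskiy~\cite{Bud24} refined it for incoherent matrices and examined its accuracy numerically.

The width estimate is sharp for the whole ball. This does not show that Theorem~\ref{thm:KGG} is sharp, since the approximating subspace may be adapted to the $n$ columns at hand. The standard lower bound comes from the identity matrix, which by a theorem of Alon~\cite{Alo09} needs rank at least $c\,\varepsilon^{-2}\log n/\log(1/\varepsilon)$ for an error $n^{-1/2}\le\varepsilon\le1/4$. When $n$ is a fixed power of $r$, this gives only $a_r(I_n)\ge c/\sqrt r$. No better analysis of the identity can close the gap, because a construction of DeVore~\cite{DeV07} gives
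\begin{equation}\label{eq:devore}
a_r(I_n)\le 2/\sqrt r\qquad\text{for } r=p^2,\ n=p^3,\ p \text{ prime}.
\end{equation}
With this construction Ullrich~\cite[Section 6.1]{Ull26} obtains the order $r^{-s-1/2}$ for diagonal matrices with entries $k^{-s}$.

We prove that every matrix $M$ satisfies the first of the inequalities
\begin{equation}\label{eq:main}
a_r(M)\le C\max_{k>r/2}\omega_r(k)\,\sigma_k,\qquad
a_r(M^*)\ge c\max_{k\ge2r}\omega_r(k)\,\sigma_k\qquad(r\ge1),
\end{equation}
and that for any prescribed singular values one symmetric matrix $M^*$ satisfies the second for all $r$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If the decay is slow, in the sense that $\sigma_{\lfloor r/2\rfloor+1}\le D\sigma_{2r}$, the two maxima differ by at most the factor $D$. For an arbitrary spectrum they determine the worst case up to constant factors in the error and in the rank (Corollary~\ref{cor:rank}). It follows that Theorem~\ref{thm:KGG} is sharp for $r\le n/2$, and that some orthogonal matrices are harder to approximate than the identity by an unbounded factor.

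The upper bound in \eqref{eq:main} is a weighted refinement of known width estimates. The main work is the lower bound. Like the proof of the optimality of the Johnson--Lindenstrauss lemma by Larsen and Nelson~\cite{LN17}, it counts sparse matrices. Their argument uses many more sparse vectors than coordinates, which is not compatible with a bounded spectral norm. The related argument of Alon and Klartag~\cite{AK17} uses bounds on the norms of the factors, which a best Chebyshev approximation need not obey.

We therefore count all matrices of rank $r$ in the Chebyshev unit ball at resolution $\varepsilon$. Rounding the factors gives the bound $(Cr/\varepsilon)^{r(m+n)}$. Counting sign patterns, as done for regular graphs in~\cite{ALSV13}, also leaves an extra logarithm in the exponent. When $n$ is a fixed power of $r$, either loss cancels the logarithm we want to detect. Theorem~\ref{thm:entropy} removes the loss and gives $(C/\varepsilon)^{r(m+n)}$. For the Frobenius norm a bound of this form is due to Cand\`es and Plan~\cite{CP11}, whose proof depends on orthogonal invariance.

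\section{The Positive Definite Case}

For a positive definite matrix, the Chebyshev singular values can be estimated from both sides by the errors of maximal volume approximations.

\begin{theorem}\label{thm:spd}
Let $M\in\R^{n\times n}$ be symmetric positive definite and $1\le r\le n/2$. Then
\[ a_{2r}(M)\le C\,\omega_r(n)\,\|M-\widehat M^{(r)}\|_C
\qquad\text{and}\qquad
a_r(M)\ge\frac{\|M-\widehat M^{(2r-1)}\|_C}{4\sqrt r}. \]
\end{theorem}

We will see after Corollary~\ref{cor:flat} that both factors have the optimal order. The proof uses the next lemma, which is also needed for general matrices. With $\omega_r(m)$ in place of $\omega_r(i)$ it follows from a theorem of Carl and Pajor~\cite{CP88}. A related use of \v Sid\'ak's inequality appears in~\cite{AK17}.

\begin{lemma}\label{lem:width}
Let $F\in\R^{m\times\ell}$ have rows $f_i^T$, let $Y\in\R^{\ell\times n}$ have columns $y_j$, and let $r\ge1$. Then
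\[ a_r(FY)\le C\,\max_i\big(\omega_r(i)\|f_i\|\big)\,\max_j\|y_j\|. \]
\end{lemma}

\begin{proof}
We use three standard facts about a standard Gaussian vector $g\in\R^\ell$.
\begin{itemize}
\item \v Sid\'ak's inequality~\cite{Sid67}: $\Pr(|f_i^Tg|\le\tau\text{ for all }i)\ge\prod_i\Pr(|f_i^Tg|\le\tau)$.
\item Concentration~\cite{Led01}: $\Pr(h(g)\le\E h(g)-u)\le e^{-u^2/2}$ for $1$-Lipschitz $h$ and $u\ge0$.
\item The low $M^*$ estimate~\cite{PT86}: for a compact symmetric convex set $T\subset\R^\ell$ there is a subspace $Z$ of codimension at most $r$ such that $\|x\|\le C_*r^{-1/2}\,\E\max_{z\in T}g^Tz$ for all $x\in T\cap Z$. Here $C_*$ is an absolute constant.
\end{itemize}
By scaling we may assume that $\omega_r(i)\|f_i\|\le r^{-1/2}$ and $\|y_j\|\le1$, and we have to show $a_r(FY)\le Cr^{-1/2}$. Rows with $\omega_r(i)=1$ can be approximated by zero, so we discard them. The remaining rows satisfy $\|f_i\|^2\le1/\log(2+i/r)$.

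Let $\tau\ge2$ and $P=\{z:\|Fz\|_\infty\le\tau\}$. Then
\[ p_i:=\Pr(|f_i^Tg|>\tau)\le(2+i/r)^{-\tau^2/2}\le\tfrac14,\qquad
\sum_ip_i\le r\int_0^\infty(2+u)^{-\tau^2/2}\,du\le2^{1-\tau^2/2}r. \]
As $1-p_i\ge e^{-2p_i}$, \v Sid\'ak's inequality gives $\Pr(g\in P)\ge\exp(-2^{2-\tau^2/2}r)$. Concentration with $h=\dist(\cdot,P)$ and $u=\E h(g)$ then yields
\[ \E\dist(g,P)\le\big(2^{3-\tau^2/2}r\big)^{1/2}\le\frac{\sqrt r}{2C_*}, \]
where we fix $\tau$ as an absolute constant large enough for the last inequality.

Let $K$ be the convex hull of the vectors $\pm f_i$, let $t=4C_*\tau/\sqrt r$ and let $T=\{x\in K:\|x\|\le t\}$. Every $x\in T$ satisfies $g^Tx\le\tau+t\dist(g,P)$. Hence there is $Q\in\R^{r\times\ell}$ such that
\[ \|x\|\le C_*\tau/\sqrt r+t/2=3t/4\qquad\text{for }x\in T\cap\ker Q. \]
A point of $K\cap\ker Q$ with norm above $t$ could be scaled to a point of $T\cap\ker Q$ with norm $t$. So no such point exists, and linear programming duality gives
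\[ \min_{z\in\R^r}\|Fy_j-FQ^Tz\|_\infty=\max\{y_j^TF^Tv:\|v\|_1\le1,\ QF^Tv=0\}\le t. \]
Thus every column of $FY$ is within $t$ of the range of $FQ^T$, which has dimension at most $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spd}]
The matrix $M-\widehat M^{(r)}$ is a Schur complement bordered by zeros and is therefore positive semidefinite. Write it as $FF^T$. Then $\|f_i\|^2\le\|M-\widehat M^{(r)}\|_C$ and $a_{2r}(M)\le a_r(FF^T)$, so Lemma~\ref{lem:width} gives the first bound.

For the second bound take the submatrix $Y$ of order $2r$ from Theorem~\ref{thm:dHH} with $p=2r-1$. The Eckart--Young theorem gives $\sum_{k>r}\sigma_k(Y)^2\le4r^2a_r(M)^2$. A harmonic mean is at most the quadratic mean, and so
\[ \|M-\widehat M^{(2r-1)}\|_C\le2H(\sigma_{r+1}(Y),\ldots,\sigma_{2r}(Y))\le4\sqrt r\,a_r(M).\qedhere \]
\end{proof}

The idea of combining a harmonic mean bound with the Eckart--Young theorem is due to Osinsky, see the account in~\cite[Section 3 and Remark 8]{Ull26}.

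\section{The General Case}

We now bound $a_r(M)$ by the singular values alone. The weights $\omega_r(k)$ are nondecreasing in $k$ and satisfy
\begin{equation}\label{eq:omega}
\omega_r(i)^2\le\sqrt{i/k}\;\omega_r(k)^2\quad(k\le i),\qquad
\omega_q(k)\le2\,\omega_r(k)\quad(q\ge r/2).
\end{equation}
The first inequality holds because $\log(2+u)/\sqrt u$ decreases for $u>0$, and the second because $\log(2+2u)\le2\log(2+u)$.

\begin{theorem}\label{thm:upper}
Let $M\in\R^{m\times n}$ and $1\le q\le r$. Then
\begin{equation}\label{eq:upperq}
a_r(M)\le C\max_{k\ge1}\omega_q(k)\,\sigma_{r-q+k}.
\end{equation}
In particular, $a_r(M)\le C\max_{k>r/2}\omega_r(k)\,\sigma_k$.
\end{theorem}

\begin{proof}
Let $\beta$ be the maximum in \eqref{eq:upperq} and let $F=M-M_{r-q}$, so that $\sigma_k(F)\le\beta/\omega_q(k)$. Order the rows $f_i^T$ of $F$ by decreasing norm. A sum of $i$ diagonal elements of $FF^T$ is at most the sum of its $i$ largest eigenvalues. Together with \eqref{eq:omega} this gives
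\[ \omega_q(i)^2\|f_i\|^2\le\frac{\beta^2}{i}\sum_{k=1}^i\frac{\omega_q(i)^2}{\omega_q(k)^2}
\le\frac{\beta^2}{i}\sum_{k=1}^i\sqrt{\frac ik}\le2\beta^2. \]
Lemma~\ref{lem:width} with $Y=I$ shows that $a_r(M)\le a_q(F)\le C\beta$. For the last claim take $q=\lceil r/2\rceil$ and use $\omega_q(k)\le2\omega_r(r-q+k)$.
\end{proof}

\section{The Worst Case}

Our main theorem shows that each term with $k\ge2r$ in the last bound of Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
For any $\sigma_1\ge\cdots\ge\sigma_n\ge0$ there is a symmetric matrix $M^*\in\R^{n\times n}$ with these singular values such that
\[ a_r(M^*)\ge c\max_{2r\le k\le n}\omega_r(k)\,\sigma_k\qquad\text{for all }1\le r\le n/2. \]
The same bound holds for some positive semidefinite matrix of order $2n$ with eigenvalues $\sigma_1,\ldots,\sigma_n,0,\ldots,0$.
\end{theorem}

The proof is based on the following entropy bound.

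\begin{theorem}\label{thm:entropy}
Let $r\ge1$ and $0<\varepsilon\le1$. Let $\mathcal X\subset\R^{m\times n}$ be a set of matrices with $\rank X\le r$ and $\|X\|_C\le1$, any two of which have Chebyshev distance at least $\varepsilon$. Then
\[ |\mathcal X|\le(C_0/\varepsilon)^{r(m+n)},\qquad C_0=32e^{25}. \]
\end{theorem}

The rows of such a matrix lie in an $r$-dimensional section of the cube $[-1,1]^n$. Describing all $n$ constraints of this section accurately would cost too much. The next lemma shows that about $\sqrt{rn}$ of them determine its volume up to a factor $C^r$. We write $\Vol$ for Lebesgue measure on $\R^r$.

\begin{lemma}\label{lem:slabs}
Let $G\in\R^{n\times r}$ have orthonormal columns and rows $g_j^T$. For $S\subset\{1,\ldots,n\}$ put
\[ K=\{x\in\R^r:\|Gx\|_\infty\le1\},\qquad
K(S)=\{x\in\R^r:\|x\|\le\sqrt n,\ |g_j^Tx|\le1\text{ for }j\in S\}. \]
Then there is a set $S$ with $|S|\le7\sqrt{rn}$ and $\Vol K(S)\le e^{7r}\Vol K$.
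\end{lemma}

\begin{proof}
As $\|x\|=\|Gx\|\le\sqrt n$ on $K$, we have $K\subset K(S)$, with equality for the full index set. This settles the case $n\le4r$. Assume now that $\eta:=\sqrt{r/n}<1/2$.

For $t\in(0,\infty)^n$ let
\[ P(t)=\{x:\|x\|\le\sqrt n,\ |g_j^Tx|\le t_j\text{ for all }j\},\qquad\varphi(t)=\log\Vol P(t). \]
By the Brunn--Minkowski inequality $\varphi$ is concave. Let $t(S,T)$ be the vector with components $1$ on $S$ and $T$ elsewhere, and define
\[ \psi(T)=\min_S\big\{\varphi(t(S,T))+\eta|S|\big\}. \]
The choice $S=\emptyset$ gives $\psi(4)\le\log\Vol K+r\log4$. We claim that
\begin{equation}\label{eq:doubling}
\psi(2T)\le\psi(T)+4n\,\eta^{T/2}\qquad\text{for }T\ge4.
\end{equation}

Let $S$ attain $\psi(T)$, put $t=t(S,T)$ and let $x$ be uniformly distributed on $P(t)$. Fix $j\notin S$ and let $h(u)=\Pr(|g_j^Tx|>u)$. Comparing $S$ with $S\cup\{j\}$ gives $1-h(1)\ge e^{-\eta}$, and hence $h(1)\le\eta$. If $g_j\ne0$, then $h(0)=1$ and $h(u)=2\Pr(g_j^Tx>u)$ is log-concave for $u\ge0$, again by the Brunn--Minkowski inequality. It follows that
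\[ h(u)\le\eta^u\qquad\text{for }u\ge1, \]
and this is trivially true if $g_j=0$.

Let $\xi$ be a supergradient of $\varphi$ at $t$, so that $\varphi(t')\le\varphi(t)+\xi^T(t'-t)$ for all $t'$. Taking $t'=t-\frac T2e_j$ gives
\[ \tfrac T2\,\xi_j\le\varphi(t)-\varphi(t-\tfrac T2e_j)=-\log\big(1-h(T/2)\big)\le2\eta^{T/2} \]
for every $j\notin S$. Taking $t'=t(S,2T)$ then gives
\[ \varphi(t(S,2T))\le\varphi(t)+T\sum_{j\notin S}\xi_j\le\varphi(t)+4n\,\eta^{T/2}, \]
which proves \eqref{eq:doubling}.

Summing \eqref{eq:doubling} over $4,8,16,\ldots$ shows that every power of two $T\ge4$ satisfies
\[ \psi(T)\le\log\Vol K+r\log4+\frac{4n\eta^2}{1-\eta^2}\le\log\Vol K+7r. \]
If also $T\ge\sqrt n$, then $P(t(S,T))=K(S)$ because $\|g_j\|\le1$. A minimiser $S$ for such a $T$ therefore satisfies
\[ \log\frac{\Vol K(S)}{\Vol K}+\eta|S|\le7r. \]
Both terms on the left are nonnegative, and both claims follow.
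\end{proof}

We prove the entropy bound in three steps. First we pass to a large subfamily whose sections lie in one common convex body. Then we show that this body is not much larger than any of the sections. Finally we sample from it to find a common approximate left factor.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The set $\mathcal X$ is finite, and we may assume $\kappa:=n/r\ge1$. Write each $X\in\mathcal X$ as $X=F_XG_X^T$, where $G_X\in\R^{n\times r}$ has orthonormal columns. The rows of $F_X$ belong to
\[ K_X=\{x\in\R^r:\|G_Xx\|_\infty\le1\}. \]
Let $s=\lfloor7r\sqrt\kappa\rfloor$. Let $A_X\in\R^{s\times r}$ consist of the rows of $G_X$ selected by Lemma~\ref{lem:slabs}, followed by zero rows. Then $\|A_X\|_2\le1$, and
\[ B_X=\{x:\|x\|\le\sqrt n,\ \|A_Xx\|_\infty\le1\} \]
satisfies $K_X\subset B_X$ and $\Vol B_X\le e^{7r}\Vol K_X$.

\emph{Step 1.} By the usual volume argument, the spectral norm unit ball of $\R^{s\times r}$ has a $1/\kappa$-net with at most $(3\kappa)^{sr}$ elements. This number is at most $e^{14rn}$ since $\log(3\kappa)\le2\sqrt\kappa$. Hence there are a matrix $A$ and a subset $\mathcal X_1\subset\mathcal X$ with
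\begin{equation}\label{eq:step1}
|\mathcal X_1|\ge e^{-14rn}|\mathcal X|\qquad\text{and}\qquad\|A_X-A\|_2\le1/\kappa\quad\text{for }X\in\mathcal X_1.
\end{equation}
With $\dist$ denoting Euclidean distance, define
\[ L=\{x\in\R^r:\|x\|\le\sqrt n,\ \dist(Ax,[-1,1]^s)\le\sqrt n/\kappa\}. \]
This set contains $K_X$ for every $X\in\mathcal X_1$.

\emph{Step 2.} Fix $X\in\mathcal X_1$. For $x\in L$ we can write $A_Xx=y+z$ with $\|y\|_\infty\le1$ and $\|z\|\le2\sqrt n/\kappa$. Rounding the components of $z$ towards zero gives $w\in\mathbb Z^s$ with
\[ \|A_Xx-w\|_\infty\le2,\qquad\|w\|_1\le\|w\|^2\le\|z\|^2\le4r/\kappa. \]
With $\theta=1/(2\kappa)$, the number of possible $w$ is at most
\[ \theta^{-4r/\kappa}\sum_{w\in\mathbb Z^s}\theta^{\|w\|_1}
=(2\kappa)^{4r/\kappa}\Big(\frac{1+\theta}{1-\theta}\Big)^s\le e^{4r}e^{2s/\kappa}\le e^{18r}. \]
Two points of $L$ with the same $w$ differ by an element of $4B_X$. Thus $L$ is covered by at most $e^{18r}$ translates of $4B_X$, and
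\begin{equation}\label{eq:step2}
\Vol L\le(4e^{25})^r\Vol K_X.
\end{equation}

\emph{Step 3.} Let $F\in\R^{m\times r}$ have independent rows, uniformly distributed on $2L$. Say that $F$ \emph{fits} $X$ if every row of $F-F_X$ lies in $\frac\varepsilon4K_X$. If $X\in\mathcal X_1$ and $f$ is a row of $F_X$, then $f+\frac\varepsilon4K_X\subset2K_X\subset2L$. By \eqref{eq:step2},
\[ \Pr(F\text{ fits }X)=\left(\Big(\frac\varepsilon8\Big)^r\frac{\Vol K_X}{\Vol L}\right)^m\ge(\varepsilon/C_0)^{rm}. \]
So some fixed $F$ fits all members of a subset $\mathcal X_2\subset\mathcal X_1$ with $|\mathcal X_2|\ge(\varepsilon/C_0)^{rm}|\mathcal X_1|$.

For $X\in\mathcal X_2$ the definition of $K_X$ gives $\|FG_X^T-X\|_C\le\varepsilon/4$. The matrices $FG_X^T$ therefore have Chebyshev norm at most $5/4$ and mutual distances at least $\varepsilon/2$. They all lie in the linear space $\{FB:B\in\R^{r\times n}\}$, whose dimension is at most $rn$. The volume argument in this space gives $|\mathcal X_2|\le(1+5/\varepsilon)^{rn}\le(6/\varepsilon)^{rn}$. Together with \eqref{eq:step1} we obtain
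\[ |\mathcal X|\le(C_0/\varepsilon)^{rm}\,(6e^{14}/\varepsilon)^{rn}\le(C_0/\varepsilon)^{r(m+n)}.\qedhere \]
\end{proof}

To apply this bound we need many well separated matrices of small spectral norm. Marcus, Spielman and Srivastava~\cite{MSS15} proved that the ones in the biadjacency matrix of any $d$-regular bipartite graph with $d\ge3$ can be given signs so that the spectral norm is at most $2\sqrt{d-1}$. We only use the weaker bound $2\sqrt d$, which is trivial for $d\le2$.

\begin{lemma}\label{lem:sparse}
Let $c_1=1/(5\log(4C_0))$, and let $r,d\ge1$ and $b\ge2$ be integers with $r\le c_1d\log b$. Then there is a matrix $A$ of order $db$ with $\|A\|_2\le1$ and $a_r(A)\ge1/(6\sqrt d)$.
\end{lemma}

\begin{proof}
Consider the $d\times d$ block matrices whose blocks are permutation matrices of order $b$. They are biadjacency matrices of $d$-regular bipartite graphs, and their number is $(b!)^{d^2}\ge\exp(\frac12d^2b\log b)$. For each of them choose a signing with spectral norm at most $2\sqrt d$. The signed matrices have entries in $\{0,\pm1\}$ and different supports, so their mutual Chebyshev distances are at least one.

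Suppose that each signed matrix is within $1/3$ of a matrix of rank at most $r$. After multiplication by $3/4$ these approximations satisfy the assumptions of Theorem~\ref{thm:entropy} with $\varepsilon=1/4$. Hence
\[ \tfrac12d^2b\log b\le2r\,db\,\log(4C_0)\le\tfrac25d^2b\log b, \]
which is impossible. So one signed matrix has $a_r>1/3$, and we divide it by $2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $j_0$ with $c_1j_0\log2\ge1$. We first construct, for every power of two $N$, a matrix $A_N$ of order $N$ with $\|A_N\|_2\le1$ and
\begin{equation}\label{eq:AN}
a_r(A_N)\ge\frac{\sqrt{c_1}}{48}\,\omega_r(8N)\qquad\text{for }1\le r\le N/4^{j_0}.
\end{equation}
For each $j\ge j_0$ with $4^j\le N$ apply Lemma~\ref{lem:sparse} with
\[ r_j=N/4^j,\qquad b_j=2^j,\qquad d_j=\left\lceil\frac{r_j}{c_1j\log2}\right\rceil\le r_j. \]
The resulting matrices have orders at most $N/2^j$. Their direct sum can therefore be padded with zeros to a matrix $A_N$ of order $N$. Given $r\le N/4^{j_0}$, let $j$ be the largest integer with $4^j\le N/r$. Then $j\ge j_0$, $r\le r_j<4r$ and $\log(2+8N/r)\le(2j+6)\log2\le8j\log2$. Consequently
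\[ \frac1{d_j}\ge\frac12\min\Big\{1,\frac{c_1j\log2}{4r}\Big\}\ge\frac{c_1}{64}\,\omega_r(8N)^2. \]
As $a_r(A_N)\ge a_{r_j}(A_N)\ge1/(6\sqrt{d_j})$, this proves \eqref{eq:AN}.

Next we impose the spectrum. Let $N$ be a power of two with $4N\le n$, and take a singular value decomposition $\sigma_{4N}A_N=U\diag(\alpha_i)V^T$, so that $0\le\alpha_i\le\sigma_{4N}$. Group $\sigma_{2N+1},\ldots,\sigma_{4N}$ into $N$ pairs $(u_i,v_i)$. Conjugating $\diag(u_i,-v_i)$ by a rotation through an angle $\phi$ produces the off-diagonal element $\frac12(u_i+v_i)\sin2\phi$. Since $u_i,v_i\ge\sigma_{4N}$, we can make this element equal to $\alpha_i$. Let $\beta_i$ and $\gamma_i$ be the resulting diagonal elements. Then the symmetric matrix
\[ \begin{bmatrix}U&0\\0&V\end{bmatrix}
\begin{bmatrix}\diag(\beta_i)&\diag(\alpha_i)\\\diag(\alpha_i)&\diag(\gamma_i)\end{bmatrix}
\begin{bmatrix}U&0\\0&V\end{bmatrix}^T \]
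has singular values $\sigma_{2N+1},\ldots,\sigma_{4N}$ and contains $\sigma_{4N}A_N$ as a submatrix. Let $M^*$ be block diagonal, with this block in positions $2N+1,\ldots,4N$ for each such $N=1,2,4,\ldots$, and with the diagonal element $\sigma_k$ in each remaining position $k$.

Now let $2r\le k\le n$. If $k\ge8\cdot4^{j_0}r$, choose the power of two $N$ with $4N\le k<8N$. Then $r\le N/4^{j_0}$, and \eqref{eq:AN} gives
\[ a_r(M^*)\ge\sigma_{4N}\,a_r(A_N)\ge c\,\omega_r(k)\,\sigma_k. \]
If $k<8\cdot4^{j_0}r$, then $\omega_r(k)\le C/\sqrt r$. Let $n'$ be the smaller of $n$ and the least power of two that is at least $2r$, so that $2r\le n'<4r$. The leading principal submatrix of order $n'$ consists of whole blocks and has singular values $\sigma_1,\ldots,\sigma_{n'}$. The Eckart--Young theorem for the Frobenius norm gives $n'a_r(M^*)\ge\sqrt r\,\sigma_{2r}$, and therefore
\[ a_r(M^*)\ge\frac{\sigma_{2r}}{4\sqrt r}\ge c\,\omega_r(k)\,\sigma_k. \]

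For the last claim let $R$ be the positive semidefinite square root of $(M^*)^2$ and consider
\[ \frac12\begin{bmatrix}R&M^*\\M^*&R\end{bmatrix}. \]
Each eigenvalue $\lambda$ of $M^*$ gives rise to the eigenvalues $|\lambda|$ and $0$ of this matrix, and $M^*/2$ is one of its submatrices.
\end{proof}

Taking all singular values equal to one shows that Theorem~\ref{thm:KGG} is sharp.

\begin{corollary}\label{cor:flat}
For every $n\ge2$ there is a symmetric orthogonal matrix $Q\in\R^{n\times n}$ with
\[ c\,\omega_r(n)\le a_r(Q)\le C\,\omega_r(n)\qquad\text{for all }1\le r\le n/2. \]
\end{corollary}

In this range of ranks a single orthonormal basis is thus as hard to approximate in the maximum norm as the whole Euclidean ball, up to a constant. For the parameters in \eqref{eq:devore} one gets $a_r(Q)\ge c\sqrt{\log n}\;a_r(I_n)$.

The factors in Theorem~\ref{thm:spd} are now seen to be optimal. For $n\ge8r$, subadditivity and \eqref{eq:omega} give
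\[ a_{2r}(I+Q/2)+a_{2r}(I)\ge a_{4r}(Q)/2\ge c\,\omega_r(n). \]
Both matrices on the left are positive definite with maximal volume errors at most $3/2$, so one of them attains the first bound up to a constant. The matrix $I_{2r}$ attains the second bound up to a constant, since its maximal volume error at rank $2r-1$ is one and $a_r(I_{2r})\le C/\sqrt r$.

For an arbitrary spectrum it is convenient to state the result in terms of the rank needed for a given accuracy.

\begin{corollary}\label{cor:rank}
Let $\sigma_1\ge\cdots\ge\sigma_n\ge0$, let $0<\varepsilon<\sigma_1$ and put
\[ \Psi(\varepsilon)=\max_{k:\,\sigma_k>\varepsilon}\ \frac{\sigma_k^2}{\varepsilon^2}\log\Big(1+\frac{k\varepsilon^2}{\sigma_k^2}\Big). \]
If $r\ge3\Psi(\varepsilon)$, then every matrix $M$ with these singular values satisfies $a_r(M)\le C\varepsilon$. If $1\le r\le\Psi(\varepsilon)/2$, then the matrix of Theorem~\ref{thm:lower} satisfies $a_r(M^*)\ge c\,\varepsilon$.
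\end{corollary}

\begin{proof}
Let $r\ge3\Psi(\varepsilon)$ and $k>r/2$. By Theorem~\ref{thm:upper} it suffices to show $\omega_r(k)\sigma_k\le\varepsilon$, and we may assume $t:=\sigma_k^2/\varepsilon^2>1$. Then $r\ge3t\log(1+k/t)$. For $k<t$ this would give $r\ge3k\log2>2k$. Hence $k\ge t$, so that $r\ge3t\log2>t$ and
\[ t\log(2+k/r)\le t\log(2+k/t)\le2t\log(1+k/t)\le r. \]
This implies $\omega_r(k)\sigma_k\le\varepsilon$.

Now let $1\le r\le\Psi(\varepsilon)/2$, let $k$ attain $\Psi(\varepsilon)$ and put $t=\sigma_k^2/\varepsilon^2>1$. Then $k\ge\Psi(\varepsilon)\ge2r$. We claim that $t\log(2+k/r)\ge r$. This is clear for $r\le t$, and for $r>t$ it follows from
\[ 2r\le t\log(1+k/t)\le t\log(2+k/r)+t\log(r/t)\le t\log(2+k/r)+r. \]
Thus $\omega_r(k)\sigma_k\ge\varepsilon$, and Theorem~\ref{thm:lower} applies.
\end{proof}

For the common decay laws no factor in the rank is lost. Below, $\asymp$ denotes equality up to positive factors that depend only on $s$.

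\begin{corollary}\label{cor:rates}
Given a sequence $(\sigma_k)$ and $r\ge1$, let $W_r$ be the supremum of $a_r(M)$ over the real matrices of all sizes with $\sigma_k(M)\le\sigma_k$ for all $k$. Then
\[ W_r\asymp\begin{cases}
r^{-s-1/2}&\text{if }\sigma_k=k^{-s},\ s>0,\\
r^{-s}&\text{if }\sigma_k=(\log(k+1))^{-s},\ 0<s\le1/2,\\
r^{-1/2}(\log(r+1))^{1/2-s}&\text{if }\sigma_k=(\log(k+1))^{-s},\ s>1/2,\\
r^{(s-1)/2}\exp(-r^s)&\text{if }\sigma_k=\exp(-k^s),\ 0<s\le1.
\end{cases} \]
\end{corollary}

\begin{proof}
The first three lower bounds follow from Theorem~\ref{thm:lower} with $n=k$ and $k=2r$, $k=\lceil re^r\rceil$ and $k=2r^2$, respectively. For the upper bounds use Theorem~\ref{thm:upper}. In the first case $u^{-s}\sqrt{\log(2+u)}$ is bounded for $u=k/r>1/2$. In the next two cases put $\ell=\log(k+1)$ and note that $\omega_r(k)\le\min\{1,\sqrt{2\ell/r}\}$. For $s\le1/2$ this is at most $(2\ell/r)^s$. For $s>1/2$ use $\ell\ge\frac12\log(r+1)$, which holds for $k>r/2$.

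In the last case let $q=\lceil r^{1-s}\rceil$, so that $q\le r$ and $qr^{s-1}\le2$. Then $(r-q)^s\ge r^s-2$, and for $j=uq\ge0$ concavity gives
\[ (r+j)^s-r^s\ge sj(r+j)^{s-1}\ge\tfrac s2\min\{u,u^s\}. \]
Inserting these estimates in \eqref{eq:upperq} yields an upper bound of order $q^{-1/2}\exp(-r^s)$.

For the lower bound let $N=r+q$ and $D=\diag(\sigma_1,\ldots,\sigma_N)$. If $\rank X\le r$, then
\[ \sqrt q\le\|I-D^{-1/2}XD^{-1/2}\|_F\le\|D-X\|_C\sum_{k=1}^N\sigma_k^{-1}. \]
As $k^s\le N^s-sN^{s-1}(N-k)$ and $N^s\le r^s+2$, the sum is at most of order $q\exp(r^s)$. This gives the claim.
\end{proof}

Let $\zeta_r=H(\sigma_1,\ldots,\sigma_{r+1})/\sigma_{r+1}$ be the decay parameter of~\cite{dHH}. The first and the last case of the corollary can then both be written as
\[ W_r\asymp\sqrt{\frac{\zeta_r}{r+1}}\;\sigma_{r+1}. \]
On a diagonal matrix, the truncated singular value decomposition and every pseudo skeleton approximation with $r$ columns have error at least $\sigma_{r+1}$. For $\sigma_k=k^{-s}$ their worst case errors therefore exceed the optimal one by at least a factor of order $\sqrt r$.

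\section{Concluding Remarks}

The bounds \eqref{eq:main} describe how well the elements of a real matrix can be approximated when only its singular values are known. They do not depend on the size of the matrix. They leave a factor four in the rank, which matters when the spectrum drops steeply and irregularly between $r/2$ and $2r$. We have not determined the worst case error at the exact rank $r$ for such spectra. The constants have not been optimised. The extremal matrices are obtained by counting, and an explicit orthogonal matrix with the property of Corollary~\ref{cor:flat} would be of interest.

Theorem~\ref{thm:entropy} turns any large separated family of bounded matrices into a lower bound for Chebyshev singular values. For example, at most $2^{Cr(m+n)}$ of the $m\times n$ matrices with entries in $\{0,1\}$ satisfy $a_r\le1/3$. It may also be useful for classes defined by smoothness. We do not know whether a similar bound holds for tensors of bounded canonical rank.

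\end{document}
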